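\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\til}{\mathord{\sim}}
\newcommand{\ct}{\mathord{\bullet}}
\newcommand{\cs}{\mathord{\circ}}
\newcommand{\Cn}{\mathit{Cn}}
\newcommand{\best}{\operatorname{best}}
\newcommand{\can}{\circledast}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\RCbr}{\textbf{RCbr}}
\newcommand{\CPL}{\textbf{CPL}}
\newcommand{\post}[1]{\ensuremath{(\mathord{\oplus}\mathrm{#1})}}
\newcommand{\restate}[2]{\medskip\noindent\textbf{#1}: \textit{#2}}

\title{Language-Independent Abductive Expansion Operations:\\ Rankings of Logics and the Role of Paraconsistency}
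\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pagnucco's \textbf{AGM}-like abductive expansion, and its recent paraconsistent version due to Eliano, select hypotheses by a preference relation supplied from outside the logic. This paper asks what selection the logic itself can provide. Call an operation \textit{language independent} if adding letters, defined or undefined, does not change its conclusions about the old ones. In classical propositional logic only deductive expansion has this property. We prove two main results. The first holds in every countable standard propositional logic with classical $\land,\lor,\to,\bot$. The language-independent operations given by one transitive relation, the same for all belief sets, are exactly those that rank extensions of the logic and reason in the first one that keeps the evidence non-trivial. The second concerns the paraconsistent logic \RCbr{} and lets the relation depend on the belief set. There is an explicit language-independent operation, which minimizes a weighted number of contradictions, that reproduces \textit{every} transitively relational expansion of a belief set on a suitable conservative extension, in general given by infinitely many axioms. On finitely axiomatized belief sets this operation is decidable and admits only minimal sets of contradictions. No language-independent transitively relational operation on \RCbr{} has this minimality property on all belief sets.
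\end{abstract}

\section{Introduction}

For Peirce, abduction is conjectural and yet has a definite logical form \cite[5.188]{Peirce}. It is also selective: of the many hypotheses that would account for a surprising fact, only a few are adopted \cite[7.220]{Peirce}. The \textbf{AGM}-like theory of abduction keeps these two aspects apart. In Pagnucco's abductive expansion \cite{Pagnucco}, modelled on the partial meet construction of \cite{AGM}, the logic says which outcomes are admissible and an external relation says which are best. Eliano \cite{Eliano} has carried the operation over to \RCbr{} \cite{CFT}, a Logic of Formal Inconsistency (\textbf{LFI}) with replacement. There too the relation is a free parameter, standing for extra-logical principles. As Eliano points out, the paraconsistent negation $\neg$ and the consistency operator $\cs$ receive no significant epistemic role.

This leaves two questions. How much of the selection can be made by logic alone? And does paraconsistency change the answer? A selection made by logic alone should at least not depend on the vocabulary in which the agent happens to think. We therefore add two rationality criteria to the five of \cite{Eliano}, and consider a third as an option:

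\begin{description}
\item (vi) \textit{Non-creativity of definitions}: introducing abbreviations neither adds nor removes conjectures;
\item (vii) \textit{Irrelevance of unused vocabulary}: introducing letters about which nothing is believed does not affect conjectures about the others;
\item (viii) \textit{Uniformity}: the same standard of preference is used at every belief set.
\end{description}

Criteria (vi) and (vii) together are called \textit{language independence}. In classical propositional logic (\CPL) they leave nothing but deduction (Theorem \ref{t:cpl}). The main results describe what happens beyond \CPL.

With criterion (viii), there is a complete classification. It holds in every countable standard logic with classical $\land,\lor,\to,\bot$, and so in \textbf{mbC} and its usual extensions. An operation determined by one transitive relation is language independent if, and only if, it ranks \textit{logics} and closes the evidence under the first logic that does not trivialize it (Theorem \ref{t:rel}). The rankings of axiomatic extensions are characterized by postulates (Theorem \ref{t:post}). Such an agent conjectures logical laws and nothing else. In particular, once the evidence contains a contradiction, the agent cannot presume the consistency of a letter absent from the evidence.

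Without criterion (viii), \RCbr{} behaves in the opposite way to \CPL. It has a language-independent, transitively relational operation $\can$, with no parameters, from which every transitively relational expansion of a belief set is obtained by conservatively enlarging that set (Theorem \ref{t:univ}). The enlargement generally uses infinitely many axioms. For Pagnucco's classical operations it needs no new letters. Thus the external relation can always be replaced by beliefs about consistency and contradiction. On finitely axiomatized belief sets, $\can$ is decidable and admits only minimal sets of contradictions (Theorem \ref{t:finite}). Minimality cannot be extended to all belief sets, by this or any other such operation (Theorem \ref{t:limit}).

The dependence of ampliative reasoning on language is an old theme \cite{Goodman,Miller}. Over classical logic it has been studied for nonmonotonic inference by Jaeger \cite{Jaeger}, and for belief change by Marquis and Schwind \cite{MS} and by Haldimann and Beierle \cite{HB}. Halpern and Koller \cite{HK} show that strong forms of representation independence reduce probabilistic inference essentially to entailment. Theorem \ref{t:cpl} is a collapse of that kind and serves here as a baseline. Van Horn \cite{VanHorn} uses invariance under definitions as an axiom for classical plausibility. The idea of retreating along a hierarchy of logics is associated with da Costa's calculi \cite{daCosta,BatensCn}. The minimization of contradictions is due to Batens and Priest \cite{BatensTut,Priest}, and the coding of preferences by auxiliary letters is known from circumscription \cite{Costello}. What is new, to our knowledge, is that the first idea is \textit{forced} by the criteria above, and that minimization can be made both language independent and universal.

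\section{A Taxonomy for Changes of Language}
\label{s:tax}

Throughout, $\LL$ is a non-trivial standard (Tarskian, finitary and structural) propositional logic with letters $p_0,p_1,\dots$ and countably many connectives. We assume that it includes positive classical logic, with \textit{modus ponens} and the deduction theorem, and that some formula $\bot$ entails every formula. We write $\til\alpha$ for $\alpha\to\bot$, $\top$ for $\til\bot$, and $\alpha\equiv\beta$ for $\vdash\alpha\leftrightarrow\beta$. Replacement is assumed only where stated. A \textit{belief set} is a set $\Theta=\Cn(\Theta)$. For a substitution $\sigma$, put $\sigma^{-1}\Theta=\{\alpha:\sigma\alpha\in\Theta\}$. Three changes of language will be considered.

\medskip\noindent\textbf{\textit{(i) New letters.}} A \textit{renaming} is a substitution $\iota$ that maps letters injectively to letters. The belief set $\Cn(\iota\Theta)$ restates $\Theta$ in a language that also has the letters outside the range of $\iota$, and says nothing about them.

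\medskip\noindent\textbf{\textit{(ii) Definitions.}} A substitution $\tau$ is \textit{definitional} if every letter is $\tau p$ for some letter $p$. Equivalently, $\tau\iota$ is the identity for some renaming $\iota$. Regard the letters in the range of $\iota$ as primitive, and each other letter $r$ as an abbreviation of $\iota\tau r$. Then $\tau$ unfolds the abbreviations, and
\[
\tau^{-1}\Theta=\Cn\bigl(\iota\Theta\cup\{\gamma\leftrightarrow\iota\tau\gamma:\gamma\text{ a formula}\}\bigr)
\]
is $\Theta$ together with the definitions, usable in every context.

\medskip\noindent\textbf{\textit{(iii) Translations.}} If $\LL$ has replacement, a \textit{translation} is a substitution $\sigma$ for which there is a substitution $\rho$ with $\sigma\rho p\equiv p$ for every letter $p$. Miller's passage from the primitives $p,q$ to $p,p\leftrightarrow q$ is an example. Invariance under translations will follow from invariance under definitions.

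\section{The RCbr Paraconsistent Logic}
\label{s:rcbr}

\RCbr{} belongs to the family of self-extensional \textbf{LFI}s introduced in \cite{CCF}. A \textit{BALFI} for \RCbr{} is a Boolean algebra with unary operations $\neg$ and $\cs$ such that
\[
x\lor\neg x=1,\qquad \neg\neg x=x,\qquad \cs x=-(x\land\neg x).
\]
A formula is a theorem of \RCbr{} if, and only if, it takes the value $1$ under every valuation in every such algebra \cite[Theorem 3.9]{CFT}. Further, $\Gamma\vdash\alpha$ means that $\gamma\to\alpha$ is a theorem for some finite, possibly empty, conjunction $\gamma$ of members of $\Gamma$.

A \textit{contradiction} is a formula $\ct\alpha=\alpha\land\neg\alpha$, and contradictions are counted up to equivalence. Put $\ct^0\alpha=\alpha$ and $\ct^{k+1}\alpha=\ct\ct^k\alpha$. Note that $\ct^{k+1}\alpha\vdash\ct^k\alpha$ and $\cs\alpha\equiv\til\ct\alpha$. Given a set $V$ of letters, call $\ct\alpha$ \textit{new over $V$} if $\alpha$ is not equivalent to $\top$, to $\bot$, or to a formula in the letters $V$. In any logic, a \textit{world} is a maximal non-trivial set of formulas.

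\RCbr{} has no finite paraconsistent \textit{BALFI} (see \cite{CM}). We obtain the worlds we need from a description of its Lindenbaum algebra, given in Appendix \ref{a:supp}.

\begin{lemma}[Prescribed contradictions]\label{l:free}
In \RCbr{} the following hold, with $k$ ranging over positive integers.
\begin{description}
\item (i) Let $u$ be a world, $V$ a set of letters and $R$ the set of the other letters. Choose truth values for the letters of $R$, and $d:R\to\mathbb{N}\cup\{\infty\}$ vanishing on the false ones. Exactly one world agrees with $u$ on the formulas in $V$, has the chosen truth values, and has as its new contradictions precisely the $\ct^kr$ with $r\in R$ and $k\le d(r)$. The formulas $\ct^kr$ are pairwise non-equivalent.
\item (ii) Choose truth values and numbers $d(p)\in\mathbb{N}$ for all letters $p$. Some world has these truth values and has as its contradictions precisely the $\ct^k\cs p$ with $k\le d(p)$. The formulas $\ct^k\cs p$ are pairwise non-equivalent.
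\item (iii) If $\ct\alpha\not\equiv\bot$, then $\ct\alpha,\ct^2\alpha,\dots$ are pairwise non-equivalent.
\end{description}
\end{lemma}

\section{Language-independent abductive expansion - preliminaries}
\label{s:prel}

Let $W$ be the set of worlds of $\LL$, and $[\Gamma]$ the set of worlds that include $\Gamma$. The sets $[\alpha]$ generate the usual compact topology on $W$. For a world $w$ and a substitution $\sigma$, the set $w^\sigma=\sigma^{-1}w$ is again a world. We put $Y^\sigma=\{w^\sigma:w\in Y\}$ and $\Theta+\varphi=\Cn(\Theta\cup\{\varphi\})$.

As in \cite{Eliano}, $(\Theta,\varphi)$ is an \textit{appropriate pair} if $\Theta$ is a belief set, $\varphi\notin\Theta$ and $\til\varphi\notin\Theta$. An \textit{operation} assigns a set $\Theta\oplus\varphi$ to every appropriate pair. The set $[\Theta+\varphi]$ plays the part of the surplus set.

\begin{definition}\label{d:rel}
Put $\best X=\{w\in X: v\leqslant w\text{ for all }v\in X\}$. A relation $\leqslant$ on worlds \textit{determines $\oplus$ at $\Theta$} if, whenever $(\Theta,\varphi)$ is appropriate, $\best[\Theta+\varphi]$ is non-empty and
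\[
\Theta\oplus\varphi=\bigcap\best[\Theta+\varphi].
\]
The operation is \textit{transitively relational} if at each $\Theta$ some transitive relation determines it. It is \textit{uniformly transitively relational} if one transitive relation on $W$ determines it at every $\Theta$.
\end{definition}

\section{Language-independent abductive expansion - postulates}
\label{s:post}

The first seven postulates are those of \cite{Eliano}, with success stated as acceptance of the fact.\footnote{In \cite{Eliano}, success requires $\Theta\oplus\varphi$ to contain an $\alpha$ with $\Theta,\alpha\vdash\varphi$, $\Theta,\alpha\nvdash\bot$ and $\alpha\nvdash\varphi$. If $\til\varphi\nvdash\delta$ for some $\delta\in\Theta$, then $\delta\to\varphi$ is such an $\alpha$ and follows from $\varphi$. The two versions are then equivalent, given closure and inclusion. Otherwise, as when $\Theta=\Cn(\emptyset)$, no such $\alpha$ exists. So the versions agree wherever the original one can be satisfied.} Each postulate applies when all the pairs it mentions are appropriate.

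\begin{description}
\item[\post1] $\Theta\oplus\varphi$ is a belief set \hfill(\textit{closure})
\item[\post2] $\Theta\subset\Theta\oplus\varphi$ \hfill(\textit{inclusion})
\item[\post3] $\varphi\in\Theta\oplus\varphi$ \hfill(\textit{success})
\item[\post4] $\Theta\oplus\varphi\nvdash\bot$ \hfill(\textit{non-triviality})
\item[\post5] If $\varphi\equiv\psi$, then $\Theta\oplus\varphi=\Theta\oplus\psi$ \hfill(\textit{extensionality})
\item[\post6] $\Theta\oplus\varphi\subseteq(\Theta\oplus(\varphi\lor\psi))+\varphi$ \hfill(\textit{supplementary 1})
\item[\post7] If $\til\varphi\notin\Theta\oplus(\varphi\lor\psi)$, then $\Theta\oplus(\varphi\lor\psi)\subseteq\Theta\oplus\varphi$ \hfill(\textit{supplementary 2})
\end{description}

\begin{remark}[cf.\ \cite{Pagnucco,Eliano}]\label{r:sound}
Every transitively relational operation satisfies \post1--\post7.
\end{remark}

Criteria (vi)--(viii) give three further postulates, in which $\tau$ is any definitional substitution and $\iota$ any renaming.

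\begin{description}
\item[\post D] $(\tau^{-1}\Theta)\oplus\varphi=\tau^{-1}(\Theta\oplus\tau\varphi)$ \hfill(\textit{definitions})
\item[\post N] $\iota^{-1}(\Cn(\iota\Theta)\oplus\iota\varphi)=\Theta\oplus\varphi$ \hfill(\textit{new letters})
\item[\post U] If $\Theta+\varphi\subseteq\Delta+\psi$ and $(\Theta\oplus\varphi)\cup(\Delta+\psi)\nvdash\bot$, then\\ $\Delta\oplus\psi=\Cn((\Theta\oplus\varphi)\cup(\Delta+\psi))$ \hfill(\textit{uniformity})
\end{description}

\begin{definition}
An operation is \textit{language independent} if it satisfies \post D and \post N.
\end{definition}

Postulate \post U extends the supplementary postulates across belief sets. It corresponds to the rationality of inference operations in the sense of Freund and Lehmann \cite{FL}. No postulate requires conjectures to be preserved by arbitrary substitutions.

\begin{lemma}\label{l:trans}
If $\LL$ has replacement and $\oplus$ satisfies \post D, then $(\sigma^{-1}\Theta)\oplus\varphi=\sigma^{-1}(\Theta\oplus\sigma\varphi)$ for every translation $\sigma$ and every appropriate pair $(\Theta,\sigma\varphi)$.
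\end{lemma}

\subsection{Distinctions between the classical and paraconsistent cases}

Deductive expansion, $\Theta\oplus\varphi=\Theta+\varphi$, satisfies all ten postulates in every $\LL$. Classically it has no competitor, even without the supplementary postulates and uniformity.

\begin{theorem}\label{t:cpl}
In \CPL, deductive expansion is the only language-independent operation that satisfies \post1--\post4.
\end{theorem}

In \RCbr{} there is at least one more operation: add $\cs\alpha$ for all $\alpha$ if the result is non-trivial, and add only $\varphi$ otherwise. Adaptive logicians call such a policy a \textit{flip-flop} \cite{BatensTut}. Its weakness shows in the following case.

\begin{example}\label{e:main}
Let $p,h,e$ be distinct letters and $\Theta=\Cn(\{p,\neg p,\ h\to e,\ \neg h\to\neg e\})$. The agent observes $e$. The natural explanation is $h$, since without it the agent would have to accept $\ct e$. The flip-flop does not adopt $h$, because of the unrelated contradiction $\ct p$.
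\end{example}

We shall see that every language-independent, uniformly transitively relational operation shares this weakness, and that $\can$ does not.

\section{Language-independent abductive expansion - construction}
\label{s:con}

\subsection{One relation for all belief sets}

Call $K\subseteq W$ \textit{stable} if $K^\sigma\subseteq K$ for every substitution $\sigma$. Then
\[
\Cn_K(\Gamma)=\bigcap([\Gamma]\cap K)
\]
is a structural, not necessarily finitary, logic extending $\LL$. It trivializes $\Gamma$ exactly when $[\Gamma]\cap K=\emptyset$. The closed stable sets are the sets $[\Lambda]$ with $\Lambda$ closed under substitution. For these, $\Cn_K(\Gamma)=\Cn(\Gamma\cup\Lambda)$, so they give the axiomatic extensions of $\LL$.

\begin{definition}[Ranking of logics]\label{d:rank}
A \textit{ranking of logics} is a family $(K_i)_{i\in I}$ of stable sets, with $I$ linearly ordered, such that for every appropriate pair there is a first $i$ for which $\Cn_{K_i}(\Theta\cup\{\varphi\})$ is non-trivial. It \textit{generates} the operation
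\[
\Theta\oplus\varphi=\Cn_{K_i}(\Theta\cup\{\varphi\})\quad\text{for that first }i.
\]
The ranking is \textit{axiomatic} if every $K_i$ is closed.
\end{definition}

The two representation theorems hold for every $\LL$ as in Section \ref{s:tax}.

\begin{theorem}\label{t:rel}
An operation is language independent and uniformly transitively relational if, and only if, it is generated by a ranking of logics.
\end{theorem}

\begin{theorem}\label{t:post}
An operation satisfies \post1--\post4, \post D and \post U if, and only if, it is generated by an axiomatic ranking of logics. It then satisfies all ten postulates.
\end{theorem}

Both proofs begin by showing that a world must be tied with each of its definitional variants. They go on to show that $w^\sigma$ is at least as good as $w$ for \textit{every} substitution $\sigma$. This is how logics appear.

\begin{corollary}\label{c:count}
Some operation other than deductive expansion satisfies all ten postulates if, and only if, $\LL$ has a proper non-trivial axiomatic extension. If $\LL$ has exactly one such extension, exactly two operations satisfy them. In \RCbr{} at least continuum many do.
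\end{corollary}

\begin{corollary}\label{c:weak}
Let $\oplus$ be generated by a ranking of logics, and let $(\Theta,\varphi)$ be appropriate, with $\Theta=\Cn(\Gamma)$.
\begin{description}
\item (i) Suppose the letter $q$ does not occur in $\Gamma\cup\{\varphi\}$. Then $\Theta\oplus\varphi$ is closed under substitution for $q$. Hence, in an \textbf{LFI}, if $\Theta+\varphi$ contains a contradiction, then $\cs q\notin\Theta\oplus\varphi$.
\item (ii) In \RCbr, $\Theta\oplus\varphi\subseteq\Cn(\Theta\cup\{\varphi\}\cup\{\cs\alpha:\alpha\text{ a formula}\})$. That is, no conjecture goes beyond classical deduction.
\item (iii) In Example \ref{e:main}, $h\notin\Theta\oplus e$.
\end{description}
\end{corollary}

\subsection{A relation read off the belief set}

From now on $\LL$ is \RCbr. Write $\alpha\equiv_\Theta\beta$ if $\alpha\leftrightarrow\beta\in\Theta$. A definition can duplicate a contradiction, so contradictions will be counted modulo $\equiv_\Theta$.

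\begin{definition}[The operation $\can$]\label{d:can}
A \textit{$\Theta$-contradiction} is an $\equiv_\Theta$-class $C$ that contains a contradiction. Its \textit{depth} is
\[
\ell_\Theta(C)=\sup\{k\geq1:\ct\alpha,\ct^2\alpha,\dots,\ct^k\alpha\in C\text{ for some }\alpha\}.
\]
The \textit{cost} of a world $w\in[\Theta]$ is
\[
I_\Theta(w)=\sum_{C\subseteq w}\frac{1}{\ell_\Theta(C)}\in[0,\infty],
\]
where $C$ ranges over $\Theta$-contradictions and $1/\infty=0$. The set $\Theta\can\varphi$ is the intersection of the worlds of least cost in $[\Theta+\varphi]$.
\end{definition}

A contradiction ordinarily costs $1$. It costs less if the agent already believes that, should it hold, it will itself be contradictory, and less again for each further iteration.

\begin{theorem}\label{t:can}
The operation $\can$ is well defined, transitively relational and language independent. In particular, it satisfies \post1--\post7 and is invariant under translations.
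\end{theorem}

The next theorem is the second main result. Below, the \textit{classical} formulas of \RCbr{} are those built from letters and $\bot$ by $\land,\lor,\to$. They are identified with the formulas of \CPL.

\begin{theorem}[Universality]\label{t:univ}
Let $\iota$ be the renaming $p_i\mapsto p_{2i}$.
\begin{description}
\item (i) Let $\Theta$ be a non-trivial belief set of \RCbr. An operation $\oplus$ is determined at $\Theta$ by a transitive relation if, and only if, there is a belief set $\Theta^*$ with $\iota^{-1}\Theta^*=\Theta$ such that, whenever $(\Theta,\varphi)$ is appropriate,
\[
\Theta\oplus\varphi=\iota^{-1}(\Theta^*\can\iota\varphi).
\]
\item (ii) Let $\Theta$ be a non-trivial belief set of \CPL, and let a classical operation $\oplus$ be determined at $\Theta$ by a transitive relation. There is a belief set $\Theta^*$ of \RCbr, in the same letters, whose classical members form $\Theta$, and such that the classical members of $\Theta^*\can\varphi$ form $\Theta\oplus\varphi$ whenever $(\Theta,\varphi)$ is appropriate.
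\end{description}
\end{theorem}

Agents with different transitive preferences can therefore be described as agents with one method and different beliefs. By Theorem \ref{t:cpl}, no language-independent method permits this description within \CPL.

Call an operation \textit{parsimonious} at $(\Theta,\varphi)$ if the set of contradictions of each world in $[\Theta\oplus\varphi]$ is minimal, under inclusion, among those of the worlds in $[\Theta+\varphi]$.

\begin{theorem}\label{t:finite}
Let $(\Theta,\varphi)$ be appropriate, with $\Theta=\Cn(\{\theta\})$.
\begin{description}
\item (i) The operation $\can$ is parsimonious at $(\Theta,\varphi)$.
\item (ii) If $\ct\alpha$ is new over the letters of $\theta$ and $\varphi$, then $\cs\alpha\in\Theta\can\varphi$.
\item (iii) It is decidable, given $\theta$, $\varphi$ and $\beta$, whether $\beta\in\Theta\can\varphi$.
\end{description}
\end{theorem}

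In Example \ref{e:main}, Lemma \ref{l:free} gives a world containing $p,h,e$ whose only contradiction is $\ct p$. This world includes $\Theta+e$. By parsimony, no world of $\Theta\can e$ contains $\ct e$. Each therefore omits $\neg e$, omits $\neg h$, and contains $h$. So $h\in\Theta\can e$.

Two last results mark the limits of the theory. The first shows that finite axiomatization cannot simply be dropped from Theorem \ref{t:finite}(i). Its proof adapts a symmetry argument known from infinite ethics \cite{Askell}. The second shows that transitivity cannot be dropped from Theorem \ref{t:rel}.

\begin{theorem}\label{t:limit}
There is an appropriate pair of \RCbr{} at which no operation satisfying \post1--\post5, \post7 and \post D is parsimonious.
\end{theorem}

\begin{remark}\label{r:min}
In \RCbr, intersecting all worlds of $[\Theta+\varphi]$ that have a minimal set of contradictions gives a language-independent operation. One relation determines it at every belief set, but no ranking of logics generates it.
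\end{remark}

\section{Conclusion and Future Work}

Language independence separates the classical and paraconsistent cases, which the original seven postulates treat alike. In \CPL{} it reduces abduction to deduction. With a fixed transitive relation, it reduces abduction to the choice of a logic. In \RCbr, with a relation that depends on the beliefs, it is compatible with every transitively relational pattern of selection, once that pattern is written into the belief set by means of $\neg$ and $\cs$.

The operations whose relation varies with the belief set have not been classified, and we do not claim that $\can$ is the only universal one. It would be useful to know which \textbf{LFI}s admit a universal language-independent operation, and which operations arise in Theorem \ref{t:univ} from a finitely axiomatized $\Theta^*$.

\begin{appendices}

\section{Supplementary Materials}
\label{a:supp}

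\subsection{Worlds and substitutions}

We use the following standard consequences of Lindenbaum's lemma and Stone duality. Worlds are belief sets and obey the classical tables for $\land,\lor,\to,\bot$. Every belief set is the intersection of its worlds. The space $W$ is compact and metrizable, its clopen sets are the $[\alpha]$, and its closed sets are the $[\Gamma]$. The closure of $Y\subseteq W$ is $[\bigcap Y]$.

\begin{lemma}\label{l:worlds}\mbox{}
\begin{description}
\item (i) The map $w\mapsto w^\sigma$ is continuous from $W$ to $W$, and $(w^\sigma)^\tau=w^{\sigma\tau}$. It is injective if $\sigma$ is definitional and surjective if $\sigma$ is a renaming.
\item (ii) $\sigma^{-1}\bigcap Y=\bigcap Y^\sigma$, $\ [\sigma^{-1}\Theta]=[\Theta]^\sigma$, and $[\sigma\Theta]=\{w:w^\sigma\in[\Theta]\}$.
\item (iii) The sets $[\Theta+\varphi]$, for appropriate pairs, are exactly the non-empty closed proper subsets of $W$. They include all non-empty countable closed sets.
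\end{description}
\end{lemma}

\begin{proof}
(i) By structurality $\sigma\bot$ entails everything. So $w^\sigma$ is a non-trivial belief set containing one of $\alpha,\til\alpha$ for each $\alpha$, and hence a world. The preimage of $[\alpha]$ is $[\sigma\alpha]$. Each definitional $\tau$ has a renaming $\iota$ with $\tau\iota=\mathrm{id}$, and each renaming has such a $\tau$. Then $(w^\tau)^\iota=w$.

(ii) The first and third identities are immediate. The second follows from the first, since $[\Theta]^\sigma$ is compact.

(iii) Each $[\Theta+\varphi]$ is clearly of this kind. Given such a set $X$, choose $z\notin X$ and $\varphi$ with $X\subseteq[\varphi]$ and $\varphi\notin z$. Take $\Theta=\bigcap(X\cup\{z\})$. Finally, substituting $\top$ and $\bot$ for letters produces worlds with any prescribed set of letters, so $W$ is uncountable.
\end{proof}

In particular, in each of \post D and \post N, one of the two pairs is appropriate exactly when the other is.

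\subsection{The Lindenbaum algebra of RCbr}

By completeness, the Lindenbaum algebra $F$ of \RCbr{} is the free \textit{BALFI} on the letters. Let $F_V$ be the subalgebra generated by a set $V$ of letters. Since $\neg0=1$ and $\neg1=0$, we have $F_\emptyset=\{0,1\}$. We build $F$ by extending a partial algebra step by step, a standard method for free algebras (cf.\ \cite{CvG}).

\begin{lemma}\label{l:tower}
Suppose the set $R$ of letters outside $V$ is non-empty. There are Boolean subalgebras $A_0\subseteq A_1\subseteq\cdots$ with union $F$, and elements $x_n\in A_{n-1}$ and $c_n=\ct x_n\in A_n\setminus A_{n-1}$ for $n\geq1$, such that:
\begin{description}
\item (a) $A_0$ is freely generated over $F_V$ by $R$, as a Boolean algebra;
\item (b) an ultrafilter of $A_{n-1}$ has exactly one extension to $A_n$ omitting $c_n$ and, if it contains $x_n$, exactly one containing $c_n$, and it has no other extensions;
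\item (c) the elements of $F\setminus F_V$ are exactly the $x_n$ and the $\neg x_n$;
\item (d) each $r\in R$ is some $x_m$, and each of $c_n$ and $-c_n$ is some $x_m$ with $m>n$.
\end{description}
\end{lemma}

\begin{proof}
We build an abstract algebra and then identify it with $F$. Let $A_0$ be as in (a), with $\neg$ defined only on $D_0=F_V$. Suppose $\neg$ is defined on $D_{n-1}\subseteq A_{n-1}$. Pick $x_n\in A_{n-1}\setminus D_{n-1}$, so that $x_n\neq0,1$. Let
\[
A_n=A_{n-1}\times\{b\in A_{n-1}:b\le x_n\},
\]
and identify $a\in A_{n-1}$ with $(a,a\land x_n)$. Put
\[
c_n=(0,x_n),\qquad y_n=-x_n\lor c_n=(-x_n,x_n).
\]
The elements $c_n$, $-c_n=(1,0)$ and $y_n$ are distinct and lie outside $A_{n-1}$. Define $\neg x_n=y_n$, $\neg y_n=x_n$ and $D_n=D_{n-1}\cup\{x_n,y_n\}$. Then $x_n\lor y_n=1$ and $x_n\land y_n=c_n$. The ultrafilters of a product come from its two factors, which gives (b).

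A next choice is always available, since $c_n\notin D_n$. All the algebras are countable. So, after any finite number of choices, we can arrange the remaining ones so that every element eventually enters some $D_n$. Then $G=\bigcup A_n$, with $\cs x=-\ct x$, is a \textit{BALFI} satisfying (c). An element of $A_n\setminus D_n$ is not $y_m$ for any $m>n$, so it is some $x_m$ with $m>n$. This gives (d).

Define $h:G\to F$ on $A_0$ as the Boolean homomorphism fixing $F_V$ and $R$. Given $h$ on $A_{n-1}$, let $c=\ct h(x_n)$ and put
\[
h(a,b)=(h(a)\land -c)\lor(h(b)\land c).
\]
Since $c\le h(x_n)$, this is a Boolean homomorphism on $A_n$ extending the previous one. Moreover $h(y_n)=-h(x_n)\lor c=\neg h(x_n)$, and hence also $h(x_n)=\neg h(y_n)$. So $h$ is a homomorphism of \textit{BALFI}s.

By freeness there is a homomorphism $g:F\to G$ fixing the letters. It is onto, because $A_n$ is generated by $A_{n-1}$ and $\ct x_n$. As $hg$ fixes the letters, $hg=\mathrm{id}$. Thus $g$ is an isomorphism.
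\end{proof}

By (c), the contradictions new over $V$ are exactly the $c_n$.

\section{Sections \ref{s:rcbr}, \ref{s:post} and \ref{s:con} proofs}

\restate{Lemma \ref{l:free}}{Prescribed contradictions.}

\begin{proof}
Part (i) is trivial if $R$ is empty. Otherwise apply Lemma \ref{l:tower}, taking $V=\emptyset$ for (ii) and (iii). Let $T$ consist of the elements $r$ and $\cs r=-\ct r$, for $r\in R$. By (d), these are distinct and each is some $x_m$. None is a $c_n$: a letter lies in $A_0$, and $-c_j$ lies in $A_j\setminus A_{j-1}$ and differs from $c_j$.

By (d) again, every $\ct^{k-1}t$ with $t\in T$ is some $x_m$. Since the $c_n$ are distinct,
\[
\ct^kt=c_n\quad\text{implies}\quad x_n=\ct^{k-1}t.
\]
Cancelling $\ct$ repeatedly, we see that the elements $\ct^kt$ are pairwise distinct.

In (i) and (ii), the data fix an ultrafilter of $A_0$, by (a). Extend it along the $A_n$, putting in $c_n$ exactly when it is prescribed. If $c_n$ is prescribed, then $x_n$ is a true letter, an earlier prescribed $c_j$, or, in (ii), the complement of an earlier omitted $c_j=\ct p$. So $x_n$ is already in the ultrafilter, and (b) permits the step. Uniqueness also follows from (b).

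For (iii), $\ct\alpha$ is some $c_n$, and by (d) each further $\ct$ increases the index.
\end{proof}

\restate{Remark \ref{r:sound}}{Transitively relational operations satisfy the seven postulates.}

\begin{proof}
The first five are immediate. Let $B=\best[\Theta+(\varphi\lor\psi)]$. If $B$ meets $[\varphi]$, transitivity gives $\best[\Theta+\varphi]=B\cap[\varphi]$. As $[\varphi]$ is clopen, $[\Theta\oplus(\varphi\lor\psi)]\cap[\varphi]$ is the closure of $B\cap[\varphi]$. It is therefore either empty or equal to $[\Theta\oplus\varphi]$. This gives \post6 and \post7.
\end{proof}

\restate{Lemma \ref{l:trans}}{Invariance under translations.}

\begin{proof}
Let $\sigma\rho p\equiv p$ for all letters $p$. Define definitional substitutions by
\[
\tau_1p_{2i}=\sigma p_i,\quad\tau_1p_{2i+1}=p_i,\qquad\tau_2p_{2i}=p_i,\quad\tau_2p_{2i+1}=\rho p_i.
\]
By replacement, $\tau_1\gamma\equiv\sigma\tau_2\gamma$ for all $\gamma$. Hence $\tau_1^{-1}\Theta=\tau_2^{-1}(\sigma^{-1}\Theta)$. Let $\iota p_i=p_{2i}$, so that $\tau_1\iota=\sigma$ and $\tau_2\iota=\mathrm{id}$. Expanding this belief set by $\iota\varphi$ and using \post D twice gives
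\[
\tau_1^{-1}(\Theta\oplus\sigma\varphi)=\tau_2^{-1}((\sigma^{-1}\Theta)\oplus\varphi).
\]
Now apply $\iota^{-1}$.
\end{proof}

\restate{Theorem \ref{t:cpl}}{The classical collapse.}

\begin{proof}
Let $\iota p_i=p_{2i}$. By \post N it suffices to treat the pair $(\Cn(\iota\Theta),\iota\varphi)$. So we may assume that $[\Theta]$ has no isolated points. Then $X=[\Theta+\varphi]$ is homeomorphic to the Cantor space, by Brouwer's characterization, and so is homogeneous. The set $Y=[\Theta\oplus\varphi]$ is a non-empty subset of $X$.

Fix $y\in Y$ and $x\in X$. Choose a homeomorphism $f$ of $[\Theta]$ with $f(y)=x$ that is the identity outside $X$. Clopen subsets of $[\Theta]$ are defined by formulas, and classical worlds are determined by their letters. So there are substitutions $\sigma,\rho$ with $w^\sigma=f(w)$ and $w^\rho=f^{-1}(w)$ for all $w\in[\Theta]$.

List the letters a second time, without repetition, as $t,q_0,r_0,q_1,r_1,\dots$, and define
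\[
\tau_1:\ t\mapsto\varphi,\ q_i\mapsto\sigma p_i,\ r_i\mapsto p_i,\qquad
\tau_2:\ t\mapsto\varphi,\ q_i\mapsto p_i,\ r_i\mapsto\rho p_i.
\]
For $w\in[\Theta]$, the worlds $w^{\tau_1}$ and $f(w)^{\tau_2}$ have the same letters, so they are equal. Thus $\tau_1^{-1}\Theta=\tau_2^{-1}\Theta$. Expanding this set by $t$, postulate \post D gives $Y^{\tau_1}=Y^{\tau_2}$. Hence $x^{\tau_2}=y^{\tau_1}\in Y^{\tau_2}$, and $x\in Y$ by injectivity. So $Y=X$.
\end{proof}

The next lemma is common to both representation theorems. Write $v\approx w$ if $v\leqslant w$ and $w\leqslant v$.

\begin{lemma}\label{l:tie}
Let $\leqslant$ be a total preorder on $W$ such that $v\leqslant w$ is equivalent to $v^\tau\leqslant w^\tau$ for every definitional $\tau$. Then $w\approx w^\tau$ for every $w$ and every definitional $\tau$.
\end{lemma}

\begin{proof}
Let $\pi$ be a permutation of the letters with $\pi^2=\mathrm{id}$. By totality, $w\leqslant w^\pi$ or $w^\pi\leqslant w$. Applying $\pi$ turns each into the other, so $w\approx w^\pi$. Every permutation is a product of two permutations of this kind, since on each finite or infinite cycle the shift is a product of two reflections. Hence $w\approx w^\pi$ for every permutation $\pi$.

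Choose a substitution $\varepsilon$ under which every formula is the image of infinitely many letters. A definitional $\tau$ is onto the set of formulas, so $\tau\varepsilon$ has the same property. Matching the two sets of letters sent to each formula gives a permutation $\pi$ with $\tau\varepsilon=\varepsilon\pi$. Then
\[
(w^\tau)^\varepsilon=(w^\varepsilon)^\pi\approx w^\varepsilon.
\]
As $\varepsilon$ is itself definitional, $w^\tau\approx w$.
\end{proof}

\restate{Theorem \ref{t:rel}}{Language-independent, uniformly transitively relational operations are those generated by rankings of logics.}

\begin{proof}
(Ranking $\Rightarrow$ relation): By Lemma \ref{l:worlds}(iii), applied to $\{w\}$, each world has a first index $i(w)$ with $w\in K_{i(w)}$. Put $v\leqslant w$ if $i(w)$ is not later than $i(v)$. This transitive relation determines the operation at every belief set.

Let $K$ be stable and $\tau\iota=\mathrm{id}$. Then $w\in K$ if, and only if, $w^\tau\in K$. For $X=[\Theta+\tau\varphi]$ we have $[\tau^{-1}\Theta+\varphi]=X^\tau$ and $X^\tau\cap K=(X\cap K)^\tau$. So the two pairs in \post D have the same first index, and Lemma \ref{l:worlds}(ii) gives \post D.

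For $X=[\Theta+\varphi]$ and $X'=\{w:w^\iota\in X\}$ we have $(X'\cap K)^\iota=X\cap K$. Indeed, stability gives one inclusion, and $u=(u^\tau)^\iota$ gives the other. This yields \post N in the same way.

(Relation $\Rightarrow$ ranking): Every non-empty closed proper subset of $W$ has a best element. Sets with one or two elements show that $\leqslant$ is a total preorder. Finite sets are closed, so \post D gives $\best\{v^\tau,w^\tau\}=(\best\{v,w\})^\tau$. Hence Lemma \ref{l:tie} applies.

Fix $\iota p_i=p_{2i}$. For a world $u$, the set $E(u)=\{w:w^\iota=u\}$ is non-empty, closed and proper. Choose $b(u)\in\best E(u)$. Postulate \post N gives
\[
\bigl(\best(E(u)\cup E(v))\bigr)^\iota=\best\{u,v\}.
\]
The left side contains $v$ exactly when $b(u)\leqslant b(v)$. Therefore
\begin{equation}\label{q:b}
u\leqslant v\quad\text{if, and only if,}\quad b(u)\leqslant b(v).
\end{equation}
Next we show that, for every substitution $\sigma$,
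\begin{equation}\label{q:above}
u=w^\sigma\quad\text{implies}\quad w\leqslant b(u).
\end{equation}
Let $\tau p_{2i}=\sigma p_i$ and $\tau p_{2i+1}=p_i$. Then $\tau$ is definitional and $w^\tau\in E(u)$. So $w\approx w^\tau\leqslant b(u)$.

Since $u=b(b(u))^{\iota\iota}$, (\ref{q:above}) gives $b(b(u))\leqslant b(u)$. By (\ref{q:b}), $b(u)\leqslant u$. Together with (\ref{q:above}), this shows that $w\leqslant w^\sigma$ for all $w$ and $\sigma$.

Consequently, for each $\approx$-class $E$, the set $K_E$ of worlds at least as good as those of $E$ is stable. Order the classes from better to worse. If $\best X\subseteq E$, then $K_E$ is the first of these sets to meet $X$, and $X\cap K_E=\best X$. This ranking generates $\oplus$.
\end{proof}

\restate{Theorem \ref{t:post}}{The postulates characterize axiomatic rankings.}

\begin{proof}
(Construction $\Rightarrow$ postulates): Theorem \ref{t:rel} and Remark \ref{r:sound} give all postulates except \post U. Let $\Theta\oplus\varphi=\Cn((\Theta+\varphi)\cup\Lambda_i)$, where $K_i=[\Lambda_i]$ and $i$ is the first index for this pair. Under the hypotheses of \post U, the set $\Delta+\psi$ is compatible with $\Lambda_i$ and with no earlier $\Lambda_j$. So $\Delta\oplus\psi=\Cn((\Delta+\psi)\cup\Lambda_i)$, as required.

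(Postulates $\Rightarrow$ construction): By \post1--\post4 and \post U, the set $c(X)=[\Theta\oplus\varphi]$ depends only on $X=[\Theta+\varphi]$. It is a non-empty closed subset of $X$. Postulate \post U becomes Arrow's condition \cite{Arrow}:
\[
\text{if }Y\subseteq X\text{ and }c(X)\cap Y\neq\emptyset,\text{ then }c(Y)=c(X)\cap Y.
\]
Define $v\leqslant w$ by $w\in c(\{v,w\})$. This relation is total. For $v,w\in X$, Arrow's condition shows that $w\in c(X)$ implies $v\leqslant w$. It also shows that $v\in c(X)$ and $v\leqslant w$ imply $w\in c(X)$. Hence $c(X)=\best X$. If $u\leqslant v\leqslant w$, the same facts give $w\in c(\{u,v,w\})$ and so $u\leqslant w$. Thus $\leqslant$ is a total preorder. As in the previous proof, \post D makes Lemma \ref{l:tie} applicable.

For each $\approx$-class $E$, let $K_E$ now be the closure of $E$.

\textit{$K_E$ is stable.} Given $\sigma$, define $\tau_np_i=\sigma p_i$ for $i<n$, and $\tau_np_{n+i}=p_i$ for all $i$. Each $\tau_n$ is definitional, and $\tau_n\gamma=\sigma\gamma$ for each $\gamma$ and all large $n$. So for $w\in E$ the worlds $w^{\tau_n}$ lie in $E$ and converge to $w^\sigma$. Thus $E^\sigma\subseteq K_E$, and continuity gives $K_E^\sigma\subseteq K_E$.

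\textit{Every $v\in K_E$ is at least as good as the worlds of $E$.} Otherwise, take $v_n\in E$ converging to $v$. The set $X=\{v\}\cup\{v_n:n\in\mathbb{N}\}$ is countable and closed, and $c(X)=X\setminus\{v\}$. This set is not closed, which is impossible.

Order the classes from better to worse, and suppose $c(X)\subseteq E$. By the last claim, $K_{E'}$ misses $X$ for every better class $E'$, and $X\cap K_E=c(X)$. So the $K_E$ form an axiomatic ranking that generates $\oplus$.
\end{proof}

\restate{Corollary \ref{c:count}}{The number of operations.}

\begin{proof}
If $W$ is the only non-empty closed stable set, every axiomatic ranking generates deductive expansion. If $K$ is another, the ranking $(K,W)$ generates a different operation, as one sees on $\{v,w\}$ with $v\in K$ and $w\notin K$. If $K$ is the only other one, all that matters is whether it occurs before the first occurrence of $W$.

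In \RCbr, let $\Lambda_k=\Cn(\{\til\ct^k\alpha:\alpha\text{ a formula}\})$. For a set $S$ of positive integers, list the $[\Lambda_k]$ with $k\in S$ in increasing order of $k$, followed by $W$. By Lemma \ref{l:free}, for each $k\geq0$ some world contains $p$ and has exactly the contradictions $\ct p,\dots,\ct^kp$. By part (iii) of that lemma, it lies in $[\Lambda_j]$ for all $j>k$. It follows that $\til\ct^kp\in\Cn(\emptyset)\oplus\ct^{k-1}p$ exactly when $k\in S$. Different sets $S$ thus give different operations.
\end{proof}

\restate{Corollary \ref{c:weak}}{What rankings of logics cannot conjecture.}

\begin{proof}
Let $K$ be the stable set used for the pair, and $Y=[\Theta+\varphi]\cap K$.

(i) If $\sigma$ moves only $q$, then $Y^\sigma\subseteq Y$, so $\bigcap Y$ is closed under $\sigma$. If $\alpha,\neg\alpha,\cs q$ all belonged to $\bigcap Y$, so would $\cs\alpha$, and the result would be trivial.

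(ii) Let $v\in[\Theta+\varphi]$ contain no contradiction, and let $w\in K$. Let $\sigma$ send the letters of $v$ to $\top$ and the others to $\bot$. Then $w^\sigma$ has the same letters as $v$ and no contradiction. By Lemma \ref{l:free}(i) with $V=\emptyset$, $v=w^\sigma\in Y$.

(iii) Take $w\in Y$, and let $\sigma$ send $e$ to $p$ and $h$ to $\bot$, fixing $p$. Since $p,\neg p\in w$, we have $w^\sigma\in Y$. But $h\notin w^\sigma$.
\end{proof}

\restate{Theorem \ref{t:can}}{The operation $\can$ is transitively relational and language independent.}

\begin{proof}
The function $I_\Theta$ is the supremum of its finite partial sums, which are continuous. So it is lower semicontinuous. It attains its minimum on each non-empty closed subset of $[\Theta]$, and the minimizers form a closed set. Thus $[\Theta\can\varphi]$ is exactly the set of minimizers in $[\Theta+\varphi]$. The relation given by $I_\Theta(w)\le I_\Theta(v)$ determines $\can$ at $\Theta$.

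\post D: A definitional $\tau$ is onto the formulas and commutes with $\ct$. So $C\mapsto\tau^{-1}C$ is a depth-preserving bijection from the $\Theta$-contradictions to the $\tau^{-1}\Theta$-contradictions. Hence $I_{\tau^{-1}\Theta}(w^\tau)=I_\Theta(w)$. The postulate follows by Lemma \ref{l:worlds}.

\post N: Let $V$ be the set of letters in the range of $\iota$, and $\Theta'=\Cn(\iota\Theta)$. By Lemmas \ref{l:worlds}(i) and \ref{l:free}(i), each $u\in[\Theta]$ has a world $u'\in[\Theta']$ with $(u')^\iota=u$ and with no contradiction new over $V$. In particular, $\alpha\equiv_\Theta\beta$ is equivalent to $\iota\alpha\equiv_{\Theta'}\iota\beta$. So distinct $\Theta$-contradictions $C$ give distinct $\Theta'$-contradictions $C'\supseteq\iota C$.

Suppose $C\subseteq u\in[\Theta]$. We claim that $C$ and $C'$ have the same depth. Clearly $\ell_{\Theta'}(C')\geq\ell_\Theta(C)$. Conversely, let $\ct\alpha,\dots,\ct^k\alpha\in C'$. Then $\ct\alpha\in u'$, so it is not new, and $\alpha\equiv\iota\beta$ for some $\beta$. By replacement, $\ct\beta,\dots,\ct^k\beta\in C$. This proves the claim.

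It follows that $I_{\Theta'}(w)\geq I_\Theta(w^\iota)$ for all $w\in[\Theta']$, and that $I_{\Theta'}(u')=I_\Theta(u)$. So $w\mapsto w^\iota$ maps the minimizers in $[\Theta'+\iota\varphi]$ onto those in $[\Theta+\varphi]$. This is \post N. The last sentence of the theorem follows from Remark \ref{r:sound} and Lemma \ref{l:trans}.
\end{proof}

\restate{Theorem \ref{t:univ}}{Universality.}

\begin{proof}
(i) Suppose first that $\Theta^*$ exists. Then $[\Theta]=[\Theta^*]^\iota$. Give each $u\in[\Theta]$ the least cost of a world $w\in[\Theta^*]$ with $w^\iota=u$. Comparison of these costs is a transitive relation that determines $\oplus$ at $\Theta$.

Conversely, let a transitive $\leqslant$ determine $\oplus$ at $\Theta$.

\textit{Step 1: a numerical cost.} We use spheres in the manner of Grove \cite{Grove}. Enumerate the formulas as $\varphi_1,\varphi_2,\dots$. If $(\Theta,\varphi_n)$ is appropriate, choose $b_n\in\best[\Theta+\varphi_n]$ and put
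\[
S_n=\bigcap\{w\in[\Theta]:b_n\leqslant w\}.
\]
Otherwise put $S_n=\Theta$. In both cases $\emptyset\neq[S_n]\subseteq[\Theta]$. For $u\in[\Theta]$, let
\[
f(u)=\sum_{n:\ u\notin[S_n]}2^{-n}.
\]
Let $(\Theta,\varphi_m)$ be appropriate and $X=[\Theta+\varphi_m]$. By transitivity, $\best X=\{w\in X:b_m\leqslant w\}$. Since $[\varphi_m]$ is clopen, $[S_m]\cap X$ is the closure of this set, namely $[\Theta\oplus\varphi_m]$.

We claim that $[S_m]\subseteq[S_n]$ whenever $[S_n]$ meets $X$. This is clear if $S_n=\Theta$. Otherwise, since $[\varphi_m]$ is open, some $w\in X$ satisfies $b_n\leqslant w$. As $w\leqslant b_m$, we get $b_n\leqslant b_m$, and the claim follows.

So the worlds of $[S_m]\cap X$ lie in every $[S_n]$ that meets $X$, whereas the other worlds of $X$ miss at least $[S_m]$. The minimizers of $f$ on $X$ are therefore exactly the worlds of $\Theta\oplus\varphi_m$.

\textit{Step 2: the belief set.} Name the odd letters, without repetition, $r_\alpha$ (one for each formula $\alpha$) and $s_n$ ($n\geq1$). Let $\Theta^*$ be generated by $\iota\Theta$ and the formulas
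\begin{align}
&\ct\iota\alpha\leftrightarrow\ct^kr_\alpha&&\text{for all }\alpha\text{ and }k\geq1,\label{q:old}\\
&\ct s_n\leftrightarrow\ct^{2^n}s_n&&\text{for all }n,\label{q:depth}\\
&\cs s_n\to\iota\delta&&\text{for all }n\text{ and }\delta\in S_n.\label{q:sphere}
\end{align}
For $u\in[\Theta]$, apply Lemma \ref{l:free}(i), with $V$ the even letters and all odd letters true, to obtain a world $\hat u$ with $\hat u^\iota=u$ and
\[
d(r_\alpha)=\begin{cases}\infty&\text{if }\ct\alpha\in u,\\0&\text{otherwise,}\end{cases}
\qquad
d(s_n)=\begin{cases}0&\text{if }u\in[S_n],\\2^n&\text{otherwise.}\end{cases}
\]
Then $\hat u\in[\Theta^*]$. Hence $[\Theta^*]^\iota=[\Theta]$, that is, $\iota^{-1}\Theta^*=\Theta$.

\textit{Step 3: the depths.} By (\ref{q:old}), the class of $\ct\iota\alpha$ contains every $\ct^kr_\alpha$. It has infinite depth and costs nothing.

Let $C_n$ be the class of $\ct s_n$. By (\ref{q:depth}), it contains $\ct^ks_n$ for $1\le k\le2^n$. It contains no other contradiction. To see this, take $u\in[S_n]$ and change $d(s_n)$ from $0$ to $2^n$ in the construction of $\hat u$. The result is again a world of $\Theta^*$, and its contradictions differ from those of $\hat u$ exactly by these $2^n$ formulas. Every member of $C_n$ must distinguish the two worlds. So the $C_n$ are distinct, and by Lemma \ref{l:free}(iii) the depth of $C_n$ is exactly $2^n$.

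\textit{Step 4: the expansions.} By Step 3, $I_{\Theta^*}(\hat u)=f(u)$. If $w\in[\Theta^*]$ and $w^\iota\notin[S_n]$, then (\ref{q:sphere}) gives $\ct s_n\in w$. Hence $I_{\Theta^*}(w)\geq f(w^\iota)$. So $w\mapsto w^\iota$ maps the minimizers of $I_{\Theta^*}$ on $[\Theta^*+\iota\varphi]$ onto the minimizers of $f$ on $[\Theta+\varphi]$. By Step 1, $\iota^{-1}(\Theta^*\can\iota\varphi)=\Theta\oplus\varphi$.

(ii) Carry out Step 1 in \CPL. Let $s_n$ now stand for the formula $\cs p_n$. Let $\Theta^*$ be generated by $\Theta$, the formulas (\ref{q:depth}), and the formulas $\cs s_n\to\delta$ for $\delta\in S_n$.

For a classical world $u$ of $\Theta$, Lemma \ref{l:free}(ii) gives a world $\hat u$ of \RCbr{} with the same letters, whose contradictions are exactly the $\ct^ks_n$ with $u\notin[S_n]$ and $k\le2^n$. It is a world of $\Theta^*$. If $u\in[S_n]$, the same lemma gives a second world of $\Theta^*$ that has, in addition, exactly the contradictions $\ct^ks_n$ with $k\le2^n$. As in Step 3, the $C_n$ are distinct and have depth $2^n$. Step 4 now applies with $w^\iota$ replaced by the set of classical members of $w$.
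\end{proof}

\restate{Theorem \ref{t:finite}}{Finitely axiomatized belief sets.}

\begin{proof}
Use Lemma \ref{l:tower} with $V=\emptyset$, and choose $N$ with $\theta,\varphi\in A_N$. For a world $w$ and $M\geq N$, let $w|M$ be the world that agrees with $w$ on $A_M$ and omits every $c_n$ with $n>M$. It has at most $M$ contradictions, all of them in $w$, and it agrees with $w$ on $\theta$ and $\varphi$.

(i) Let $C$ be a $\Theta$-contradiction included in some $w\in[\Theta]$, say with $c_n\in C$. For $M=\max(N,n)$ we have $C\subseteq w|M$. By Lemma \ref{l:free}(iii), $\ell_\Theta(C)\le M$. So $C$ has positive cost.

The least cost on $[\Theta+\varphi]$ is finite, because of the worlds $w|N$. Let $w$ be a minimizer, and suppose $v\in[\Theta+\varphi]$ has a strictly smaller set of contradictions. Then $v$ includes a strictly smaller set of $\Theta$-contradictions, so $I_\Theta(v)<I_\Theta(w)$. This is impossible.

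(ii) Let $V$ now be the set of letters of $\theta$ and $\varphi$. Suppose $w\in[\Theta+\varphi]$ contains a contradiction new over $V$. Lemma \ref{l:free}(i) gives a world that agrees with $w$ on the formulas in $V$ and has no new contradiction. By (i), $w\notin[\Theta\can\varphi]$.

(iii) Start from the finite Boolean algebra $B_0$ freely generated by the letters of $\theta,\varphi,\beta$. Evaluate their subformulas from the inside out. Whenever the negation of an element is needed and is not yet defined, take that element as the next $x_n$ and form $B_n=B_{n-1}\times\{b\in B_{n-1}:b\le x_n\}$. After finitely many steps, say $N$, we have $\theta,\varphi,\beta\in B_N$. These are admissible first choices in Lemma \ref{l:tower} with $V=\emptyset$, and $B_N$ is a computed finite subalgebra of $A_N$.

By (i), every minimizer has the form $w|N$. Every ultrafilter of $B_N$ extends to a world of this form. If such a world includes $\Theta$ and a $\Theta$-contradiction $C$, then all contradictions in $C$ are among $c_1,\dots,c_N$. On these, the relation $\equiv_\Theta$ can be computed in $B_N$. By Lemma \ref{l:tower}(d), $\ct c_i=c_j$ holds exactly when $x_j=c_i$. So the depth of $C$ can be computed as well.

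The cost of $w|N$ is thus a rational number computable from its restriction to $B_N$. It remains to list the ultrafilters of $B_N$ containing $\theta\land\varphi$, and to check whether those of least cost contain $\beta$.
\end{proof}

\restate{Theorem \ref{t:limit}}{Parsimony cannot hold at every pair.}

\begin{proof}
Name the letters $a_i,b_i$, for $i\in\mathbb{Z}$. By Lemma \ref{l:free}(i), there is a unique world $u_n$ that contains all letters and whose contradictions are the $\ct a_i$ with $i\le n$. Define $v_n$ likewise with the $b_i$. Let $\Theta$ be the intersection of all these worlds. Put
\[
\alpha_n=\ct a_n\land\cs a_{n+1},\qquad\beta_n=\ct b_n\land\cs b_{n+1}.
\]
The worlds $u_n,v_n$ are dense in $[\Theta]$, so $[\Theta+\alpha_n]=\{u_n\}$ and $[\Theta+\beta_n]=\{v_n\}$. The required pair is $(\Theta,\chi)$, where $\chi=\alpha_0\lor\beta_0\lor\beta_1$.

For $j=0,1$, let $\pi_j$ exchange $a_i$ with $b_{i+j}$ for every $i$. It exchanges $u_n$ with $v_{n+j}$, so $\pi_j^{-1}\Theta=\Theta$. It also exchanges $\alpha_0$ with $\beta_j$. By \post D and \post5, the non-empty set $[\Theta\oplus(\alpha_0\lor\beta_j)]$ is invariant under $\pi_j$. So it equals $\{u_0,v_j\}$.

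The set $Y=[\Theta\oplus\chi]$ is a non-empty subset of $\{u_0,v_0,v_1\}$. By \post5 and \post7, if $Y$ meets $\{u_0,v_j\}$, then it includes $\{u_0,v_j\}$. Hence $u_0\in Y$, and then $v_1\in Y$. But $v_0\in[\Theta+\chi]$ has a strictly smaller set of contradictions than $v_1$.
\end{proof}

\restate{Remark \ref{r:min}}{Transitivity is needed in Theorem \ref{t:rel}.}

\begin{proof}
Put $v\leqslant w$ unless the contradictions of $v$ form a proper subset of those of $w$. The best worlds are then the minimal ones. They exist in each non-empty closed $X$ by Zorn's lemma. Indeed, the worlds of $X$ whose contradictions all lie in a given world form a closed set, so compactness supplies lower bounds for chains.

A definitional $\tau$ preserves and reflects inclusion between sets of contradictions, which gives \post D. In the notation of the proof of Theorem \ref{t:can}, if $u$ is minimal in $[\Theta+\varphi]$, then $u'$ is minimal in $[\Theta'+\iota\varphi]$. If $w$ is minimal in the latter set, then $w^\iota$ is minimal in the former, since a smaller $u$ would give a smaller $u'$. This gives \post N. Finally, the operation adopts $h$ in Example \ref{e:main}, by the argument following Theorem \ref{t:finite}. By Corollary \ref{c:weak}(iii), no ranking of logics generates it.
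\end{proof}

\end{appendices}

\begin{thebibliography}{99}

\bibitem{AGM} C. E. Alchourr\'on, P. G\"ardenfors and D. Makinson. On the logic of theory change: partial meet contraction and revision functions. \textit{Journal of Symbolic Logic}, 50, 1985.

\bibitem{Arrow} K. J. Arrow. Rational choice functions and orderings. \textit{Economica}, 26, 1959.

\bibitem{Askell} A. Askell. \textit{Pareto Principles in Infinite Ethics}. PhD thesis, New York University, 2018.

\bibitem{BatensCn} D. Batens. Adaptive $C_n$ logics. In \textit{The Many Sides of Logic}. College Publications, 2009.

\bibitem{BatensTut} D. Batens. Tutorial on inconsistency-adaptive logics. In \textit{New Directions in Paraconsistent Logic}. Springer, 2015.

\bibitem{CCF} W. Carnielli, M. E. Coniglio and D. Fuenmayor. Logics of Formal Inconsistency enriched with replacement: an algebraic and modal account. arXiv:2003.09522.

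\bibitem{CFT} M. E. Coniglio, M. Figallo and R. R. Testa. Paraconsistent belief revision: a replacement-enriched LFI for epistemic entrenchment. arXiv:2412.06117.

\bibitem{CM} M. E. Coniglio and H. F. Mallea. Self-extensional logics of formal inconsistency: decidability and limits for paraconsistency. arXiv:2608.28443, 2026.

\bibitem{Costello} T. Costello. The expressive power of circumscription. \textit{Artificial Intelligence}, 104, 1998.

\bibitem{CvG} D. Coumans and S. van Gool. On generalizing free algebras for a functor. \textit{Journal of Logic and Computation}, 23, 2013.

\bibitem{daCosta} N. C. A. da Costa. On the theory of inconsistent formal systems. \textit{Notre Dame Journal of Formal Logic}, 15, 1974.

\bibitem{Eliano} U. Franceschi Eliano. AGM-like paraconsistent partial meet abductive expansion operation. arXiv:2607.09729, 2026.

\bibitem{FL} M. Freund and D. Lehmann. Nonmonotonic inference operations. arXiv:cs/0202031.

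\bibitem{Goodman} N. Goodman. \textit{Fact, Fiction, and Forecast}. Harvard University Press, 1955.

\bibitem{Grove} A. Grove. Two modellings for theory change. \textit{Journal of Philosophical Logic}, 17, 1988.

\bibitem{HB} J. Haldimann and C. Beierle. Model transformations for ranking functions and total preorders. arXiv:2203.14018, 2022.

\bibitem{HK} J. Y. Halpern and D. Koller. Representation dependence in probabilistic inference. \textit{Journal of Artificial Intelligence Research}, 21, 2004.

\bibitem{Jaeger} M. Jaeger. Representation independence of nonmonotonic inference relations. In \textit{Proceedings of KR}, 1996.

\bibitem{MS} P. Marquis and N. Schwind. Lost in translation: language independence in propositional logic, application to belief revision and belief merging. In \textit{Proceedings of IJCAI}, 2011.

\bibitem{Miller} D. Miller. Popper's qualitative theory of verisimilitude. \textit{British Journal for the Philosophy of Science}, 25, 1974.

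\bibitem{Pagnucco} M. Pagnucco. \textit{The Role of Abductive Reasoning within the Process of Belief Revision}. PhD thesis, University of Sydney, 1996.

\bibitem{Peirce} C. S. Peirce. \textit{Collected Papers}. Harvard University Press, 1931--1958.

\bibitem{Priest} G. Priest. Minimally inconsistent LP. \textit{Studia Logica}, 50, 1991.

\bibitem{VanHorn} K. S. Van Horn. From propositional logic to plausible reasoning: a uniqueness theorem. arXiv:1706.05261, 2017.

\end{thebibliography}

\end{document}
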